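\documentclass[11pt,letterpaper]{article}
\usepackage[in]{fullpage}
\usepackage{mathpazo,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MS}{\mathrm{MS}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\title{On the Saturated Layers of SynthID-Text:\\ When Layer Inflation Strengthens the Watermark}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SynthID-Text watermarks a language model by passing candidate tokens through an $m$-layer tournament. Omidi, Dong and Wang argued that the tournament saturates: past a certain depth, further layers weaken the mean score and add nothing to the Bayesian score. They went on to propose a \emph{layer inflation attack}, which queries the model $2^N$ times and appends $N$ layers that favor rare answers.

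We ask what watermark the \emph{losers} of the tournament carry, since these are the tokens that the attack substitutes. In a deep tournament they carry a much stronger one than the winner. For every model with entropy $o(m)$ and every $N=O(m)$, the attack returns, with high probability, either the unattacked token or a token with mean score at least $3/4-o(1)$, against a null value of $1/2$. For Zipf models we find the exact phase diagram, including a region where the attack raises the true positive rate from the false positive rate to $1$. We also show that the saturated layers expose every attacker who selects among the model's answers, even with the key, as long as $N/m$ stays below the entropy of the $g$-value distribution. This threshold is sharp.
\end{abstract}

\section{Introduction}

A generative watermark lets the provider of a large language model (LLM) recognize its output by correlating each sampled token with a secret key. Users can query the model repeatedly and keep the answers they prefer, so it matters whether the correlation survives such selection.

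{\bf SynthID-Text} \cite{synthid} gives each token one pseudorandom \emph{$g$-value} per layer and outputs the winner of an $m$-layer knockout among samples from the model. Omidi, Dong and Wang \cite{odw} studied how its true positive rate (TPR) at a fixed false positive rate (FPR) depends on $m$. In their analysis there is a layer $M$ at which the collision probability reaches $1$. Beyond it, the TPR of the mean score decays to the FPR and the TPR of the Bayesian score stops growing. This motivated their layer inflation attack. They support its preference for rare tokens by a heuristic for nearly uniform models and by experiments with $m=30$.

\emph{This account follows only the winner of the tournament. What do the layers after $M$ do to the other tokens, from which the attacker must choose?} The collision probability of a non-deterministic model never equals $1$ exactly, and a little mass always remains on the losers. We show that the saturated layers, which no longer select the winner, select very strongly among the losers.

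\noindent{\bf Theoretical Findings:} The results are as follows. The first three hold for every non-constant $g$-value distribution on $[0,1]$, and we quote the constants for Bernoulli(0.5).
\begin{enumerate}[leftmargin=*,nosep]
\item For every model with entropy $o(m)$ and every $N=O(m)$, layer inflation either leaves a token unchanged or replaces it by one with mean score at least $3/4-o(1)$ (Theorem~\ref{thm:backfire}). Without an attack, a layer approaches $3/4$ only when its collision probability approaches $0$.
\item For Zipf models we determine which alternative occurs, and the limiting score, from the Zipf exponent, the vocabulary size and $N/m$ (Theorem~\ref{thm:zipf}).
\item In a deep tournament with $N\le\rho m$, where $\rho$ is below the entropy of one $g$-value, \emph{every} answer other than the winner has a conspicuously high score. This fails for every larger $\rho$ (Theorems~\ref{thm:any} and~\ref{thm:sharp}).
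\item The effect also occurs at small depth. For some Zipf models and every $m$, a long enough inflation raises the expected Bernoulli(0.5) $g$-value in every layer (Theorem~\ref{thm:fixed}).
\end{enumerate}

\noindent{\bf Implications:}
\begin{enumerate}[leftmargin=*,nosep]
\item {\bf Layer inflation cannot exploit the decay of the mean score at large depth.} For a fixed text length and $m\to\infty$, any text that the attack changes is caught by the unmodified mean score (Corollary~\ref{cor:tpr}).
\item {\bf Saturated layers provide robustness.} With enough of them, one extra check lets any detector keep its unattacked TPR under every resampling attack (Corollary~\ref{cor:robust}).
\end{enumerate}

\section{Background}

\subsection{Tournament Sampling and Layer Inflation}

Fix a prefix, and let $p$ be the next-token distribution on a finite or countable vocabulary. The values $g_\ell(x)$ are i.i.d.\ over layers $\ell$ and tokens $x$, with a non-constant law $f_g$ on $[0,1]$ (see Appendix~\ref{app:hyp}). In each match the higher $g$-value wins, and a fair coin breaks ties. Put $w(a,b)=1+\sgn(a-b)$. Given the $g$-values, the winners of layer $\ell$ are i.i.d.\ with law
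\begin{equation}\label{eq:layer}
p_\ell(x)=p_{\ell-1}(x)\sum_y p_{\ell-1}(y)\,w\big(g_\ell(x),g_\ell(y)\big),\qquad p_0=p .
\end{equation}
We call the sum the \emph{multiplier} of $x$. Its conditional mean is $1$, so $(p_\ell)$ is a martingale. An \emph{honest token} is one sample from $p_m$, and repeated queries return independent samples from the same $p_m$.

\begin{definition}[Layer inflation attack \cite{odw}]
Collect a list of $2^N$ answers and repeat the following $N$ times. Count the occurrences of each token in the current list, pair consecutive entries, and keep from each pair the token with the smaller count, breaking ties by a fair coin. The output $Y$ is the last remaining token.
\end{definition}

\begin{definition}[Resampling attack]
A resampling attack with budget $2^N$ obtains at most $2^N$ answers at each prefix, and outputs a text in which each token was an answer at the prefix preceding it. It may know the model and the key.
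\end{definition}

\subsection{Score Functions and Detection Metric}

We write $\log$ for $\log_2$ and $H$ for entropy in bits. Let $G,B$ be independent with law $f_g$, and let $\bar\mu=\E G$. Given $1\le M<m$, we call the last $r=m-M$ layers \emph{late}. The {\bf mean score} and the {\bf late score} of a token are
\[
\MS(y)=\frac1m\sum_{\ell=1}^m g_\ell(y),\qquad \LS(y)=\frac1r\sum_{\ell=M+1}^m g_\ell(y).
\]
As in \cite{odw}, the mean score detector at FPR $\epsilon$ flags a text of $T$ tokens when its average $\MS$ exceeds $\bar\mu+\Phi^{-1}(1-\epsilon)\sqrt{\mathrm{Var}(G)/(mT)}$, where $\Phi$ is the standard normal CDF.

\subsection{Preliminaries}

The \emph{leader} $X$ is a most likely token under $p_M$, and $\gamma_M=\E[1-p_M(X)]$. Since $\gamma_M\le\E[1-\sum_xp_M(x)^2]\le2\gamma_M$, a small $\gamma_M$ is the approximate form of the saturation condition in \cite{odw}.

For $\beta\ge0$ and real $\lambda$, with the convention $0^0=0$, define
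\begin{align*}
Z_\beta(b)&=\E\,w(G,b)^\beta, & \psi(\beta,\lambda)&=\E\log\E\big[w(G,B)^\beta\,2^{\lambda G}\mid B\big],\\
\mu(\beta)&=\E\big[G\,w(G,B)^\beta/Z_\beta(B)\big], & H_g&=-\E\log\Prob(G=B\mid B),
\end{align*}
and let $\psi(\beta)=\psi(\beta,0)$. Thus $\mu(0)$ is the mean $g$-value of a token conditioned not to lose to a random opponent. We always have $\mu(\beta)>\bar\mu$, because the weight $w^\beta$ is supported on $\{G\ge B\}$ and $\Prob(G>B)>0$. The quantity $H_g$ is the entropy of $f_g$ if $f_g$ is discrete, and is infinite otherwise. For the two distributions used by SynthID-Text:
\[
\begin{array}{l|ccc}
 & \psi(\beta) & \mu(\beta) & H_g\\ \hline
\text{Bernoulli}(0.5) & \tfrac12\log(1+2^\beta)-1 & \tfrac12+\tfrac12\cdot 2^\beta/(1+2^\beta) & 1\\
\text{Uniform}(0,1) & \beta-\log e & 3/4 & \infty
\end{array}
\]
In both cases $\mu(0)=3/4$. We abbreviate ``with probability tending to $1$'' as w.h.p.

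\section{Theoretical Analysis}

We first describe the saturated tournament and the attack separately. We then combine them for general models and for Zipf models, and finally treat arbitrary resampling attacks. {\bf The proofs are in the Appendix.}

\subsection{Layer Inflation on General Models}

{\bf Saturation Analysis.} Let $\sigma^2=\E\big[\E[\sgn(G-B)\mid G]^2\big]$, which is positive.

\begin{proposition}\label{prop:sat}
For every $p$, every $M$ and every $0<a<1$,
\[
\gamma_M\le\frac{16H(p)}{\sigma^2M}\qquad\text{and}\qquad
\gamma_M\le\frac{\sum_xp(x)^a-1}{2^{1-a}-1}\Big(1-\frac{a(1-a)\sigma^2}{32}\Big)^M .
\]
An honest token equals $X$ with probability $1-\gamma_M$. The event
$\cE_\eta=\{p_\ell(X)\ge1-\eta\text{ for all }M\le\ell\le m\}$ has probability at least $1-\gamma_M/\eta$.
\end{proposition}

\noindent{\bf Attack Analysis.} The attack recomputes its counts in every layer, so it need not return the rarest answer. It spreads its output over the \emph{distinct} answers, however unequal their initial counts are.

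\begin{proposition}\label{prop:spread}
For every $\delta>0$ there is $\delta'>0$ with the following property, for all $N$. Take any list of $2^N$ answers with $D$ distinct tokens, in uniformly random order. For every set $A$ of at most $\delta'D$ tokens, $\Prob(Y\in A)\le\delta$.
\end{proposition}

\noindent{\bf Score of the Attacked Token.} The main result makes no assumption on the shape of $p$ or the size of the vocabulary.

\begin{theorem}\label{thm:backfire}
Let $m\to\infty$, with $p$ and $N$ depending on $m$ so that $H(p)=o(m)$ and $N=O(m)$. Let $Y$ be the output of layer inflation and $Y^\circ$ an honest token for the same key. For every $\delta>0$,
\[
\Prob\big(Y=Y^\circ\ \text{ or }\ \MS(Y)>\mu(0)-\delta\big)\longrightarrow1 .
\]
\end{theorem}

\begin{corollary}\label{cor:tpr}
Fix $T$ and $\epsilon$. Suppose that $N=O(m)$ and that the next-token entropy is $o(m)$ uniformly over prefixes. Then w.h.p.\ the attacked text either equals the honest text or is flagged by the mean score. In particular, layer inflation lowers the TPR by at most $o(1)$.
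\end{corollary}

\noindent{\bf Intuitive Explanation:} In a late layer the leader almost always plays a copy of itself, so its $g$-value is irrelevant. Every other token almost always plays the leader, and a single defeat removes nearly all of its mass. A loser that can still be sampled has therefore matched or beaten the leader in nearly every late layer. With fair bits, it has a $1$ in almost all of the layers where the leader has a $1$, and typically in at least half of the others.

\subsection{Layer Inflation on Zipf Models}

{\bf Phase Diagram.} Which alternative of Theorem~\ref{thm:backfire} occurs depends on the tail of $p$.

\begin{theorem}\label{thm:zipf}
Fix $s>1$ and $\nu,\rho>0$. Let $p(j)\propto j^{-s}$ for $1\le j\le n=\lceil2^{\nu m}\rceil$, and let $N=\lfloor\rho m\rfloor$. Let $\beta^*$ attain
\[
\Sigma=\min_{0\le\beta\le1/s}\big[\beta\rho+\nu(1-s\beta)+\psi(\beta)\big].
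\]
As $m\to\infty$, the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\Sigma<0$, then w.h.p.\ all $2^N$ answers are equal.
\item If $\Sigma>0$, the number $D$ of distinct answers satisfies $\frac1m\log D\to\Sigma$, and $\MS(Y)\to\mu(\beta^*)$, both in probability.
\end{enumerate}
\end{theorem}

When $\nu>-\psi(0)$ and $\rho$ is large, $\beta^*=0$ and $\Sigma>0$. Hence the constant $\mu(0)$ in Theorem~\ref{thm:backfire} is optimal.

\begin{corollary}\label{cor:zipf}
Fix $T$ and $\epsilon$, and let every next-token distribution be as in Theorem~\ref{thm:zipf}. Without attack, the TPR of the mean score tends to $\epsilon$. Under layer inflation it tends to $\epsilon$ if $\Sigma<0$ and to $1$ if $\Sigma>0$.
\end{corollary}

\noindent{\bf Fixed Depth.} For an untruncated tail we can describe the attack at any depth.

\begin{theorem}\label{thm:fixed}
Fix $m\ge1$ and $s>1$, and put $\alpha=1/s$. Let $p(j)=j^{-s}/\zeta(s)$ for $j\ge1$, let $f_g$ be Bernoulli(0.5), and let $\bar g_\ell=\sum_xp_{\ell-1}(x)g_\ell(x)$. For almost every key, as $N\to\infty$, the bits $g_1(Y),\dots,g_m(Y)$ converge in law to independent bits with means
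\[
\phi(\bar g_\ell),\qquad\text{where}\quad\phi(u)=\frac{(2-u)^\alpha}{(2-u)^\alpha+(1-u)^\alpha}.
\]
Averaging over the key, $\lim_N\E\,g_\ell(Y)\ge3^\alpha/(1+3^\alpha)$ for every $\ell$. An honest token has $\E\,g_\ell(Y^\circ)\le\frac14\big(3-\zeta(2s)/\zeta(s)^2\big)$ for every $\ell$.
\end{theorem}

\subsection{Arbitrary Resampling Attacks}

{\bf Score of Every Answer.} Layer inflation returns a typical distinct answer. An attacker with the key could look for an atypical one, so we now bound all answers at once. Define
\[
R(t)=\sup_{\lambda\ge0}\big[-\lambda t-\psi(1,-\lambda)\big].
\]

\begin{theorem}\label{thm:any}
Let $0<\rho<R(t)$. There is $c>0$, depending only on $f_g$, $\rho$ and $t$, such that for all $p$, $M$, $r$ and $N\le\rho r$,
\[
\Prob\big(\text{one of the $2^N$ answers is a token $y\ne X$ with }\LS(y)\le t\big)\le\gamma_M/c+2^{-cr}.
\]
For every $\rho<H_g$ there is $t>\bar\mu$ with $\rho<R(t)$. For Bernoulli(0.5) and $0\le y\le2/3$, we have $R\big(\frac{1+y}2\big)=1-\frac12\big(y+h(y)\big)$, where $h$ is the binary entropy.
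\end{theorem}

\noindent{\bf A Robust Detector.} Given any detector, its \emph{guarded} version also flags every text that contains a token with $\LS>t$.

\begin{corollary}\label{cor:robust}
Take $\rho,t,c$ as in Theorem~\ref{thm:any} with $t>\bar\mu$, and suppose that $\gamma_M\le\gamma$ at every prefix. Let a detector have FPR $\epsilon$, and TPR $P$ on honest texts of length $T$. Under every resampling attack with $N\le\rho r$, its guarded version has
\[
\mathrm{FPR}\le\epsilon+Te^{-2r(t-\bar\mu)^2},\qquad
\mathrm{TPR}\ge P-T\big(\gamma+\gamma/c+2^{-cr}\big).
\]
\end{corollary}

Suppose that $\sum_xp(x)^a\le V$ at every prefix, for a fixed $a<1$. By Proposition~\ref{prop:sat}, a depth of $m=N/\rho+O(\log(TV/\delta))$ then makes both error terms at most $\delta$, for any fixed $\rho<H_g$. The constant $H_g$ cannot be improved.

\begin{theorem}\label{thm:sharp}
Let $\rho>H_g$ and $N=\lfloor\rho m\rfloor$. There are a fixed Zipf law $p$ and a resampling attack whose output has a $g$-value vector within total variation distance $o(1)$ of the null law $f_g^{\otimes m}$.
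\end{theorem}

\noindent{\bf Intuitive Explanation:} A substitute must almost never fall below the leader in the late layers, or it will not be sampled. It must almost never rise above the leader, or it will be flagged. So it must nearly copy the leader's late $g$-values, and finding such a token takes about $2^{rH_g}$ queries.

\section{Numerical Illustrations}

The numbers below are evaluations of our formulas; we report no experiments. Throughout, $f_g$ is Bernoulli(0.5).

\noindent{\bf Phase Diagram.} Take $\nu=0.6$, the ratio for a vocabulary of $2^{18}$ tokens and $30$ layers. For the exponents in Table~\ref{tab:zipf}, $\Sigma$ changes sign at $\rho_c=-s\psi(1/s)$. There the limiting score jumps from $1/2$ to $\mu(1/s)$. It settles at $3/4$ once $\rho\ge s\nu-1/4$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
Zipf exponent $s$ & 1.2 & 1.5 & 2 & 3\\ \hline
Critical ratio $\rho_c$ of $N$ to $m$ & 0.314 & 0.471 & 0.728 & 1.236\\
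Limiting score just above $\rho_c$ & 0.820 & 0.807 & 0.793 & 0.779\\ \hline
\end{tabular}
\caption{The transition in Theorem~\ref{thm:zipf} for $\nu=0.6$.}\label{tab:zipf}
\end{table}

\noindent{\bf Fixed Depth.} For $s=3$, Theorem~\ref{thm:fixed} gives an expected $g$-value of at most $0.575$ without attack and at least $0.590$ in the limit of a long inflation. This holds in every layer and at every depth, including $m=30$.

\noindent{\bf Guarded Detector.} Since $R(2/3)\approx0.374$, the threshold $t=2/3$ covers all resampling attacks with $N\le r/3$.

\section{Discussions, Limitations and Future Work}

\noindent{\bf Self-Robustness.} Omidi et al.\ \cite{odw} ask that stacking layers should not reduce detectability, and observe that the mean score fails this test. Our results separate two kinds of stacking. Layers added by the provider dilute the mean score, while layers appended by the attack to a deep tournament do not lower it and can raise it. The attacked text can exceed the entropy ceiling on watermark evidence (see \cite{gao}) because the attack distorts the token distribution.

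\noindent{\bf Choice of the $g$-Value Distribution.} The protection per late layer is $H_g$. Bernoulli(0.5) is therefore the best Bernoulli distribution by this criterion, as it is by the detection criterion of \cite{odw}. Uniform(0,1) is better still, since it withstands every fixed ratio $N/m$, although the margin $t-\bar\mu$ shrinks as the ratio grows.

\noindent{\bf Relation to the Experiments of \cite{odw}.} Those experiments find that the attack succeeds at $m=30$ and $N=10$. That depth is near the reported peak of the TPR curve, whereas Theorem~\ref{thm:backfire} concerns depths far beyond the entropy. Our error terms say nothing at those parameters, so we do not contradict the experiments. We show that the attack's success does not extend to deep tournaments.

\noindent{\bf Limitations and Future Work.}
\begin{enumerate}[leftmargin=*,nosep]
\item \emph{Truncated decoding:} Amplification needs a long tail. With $2^{o(m)}$ admissible tokens, w.h.p.\ none has a score near $\mu(0)$, and Theorem~\ref{thm:backfire} then says that the attack changes nothing.
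\item \emph{Text length:} Corollaries~\ref{cor:tpr} and~\ref{cor:zipf} keep $T$ fixed. Only Corollary~\ref{cor:robust} is quantitative in $T$.
\item \emph{Other attacks:} Paraphrasing, and altering the context to obtain fresh $g$-values, are not resampling attacks and are not covered.
\end{enumerate}

\section{Related Work}

\noindent{\bf Depth of SynthID-Text.} The closest work is \cite{odw}, from which we take the saturation layer and the attack. Dathathri et al.\ \cite{synthid} proved that the expected collision probability rises with each layer. Chen et al.\ \cite{chen} proved that the expected entropy and green ratio fall. Gao et al.\ \cite{gao} bounded the expected entropy after $M$ Bernoulli(0.5) layers on $n$ tokens by $(n-1)\big(\frac{2+\sqrt3}{4}\big)^M$. Proposition~\ref{prop:sat} is a version of such estimates for general $f_g$ and unbounded vocabularies. Its potential-function proof is standard in channel polarization \cite{at,blasiok}; for two tokens and continuous $f_g$, Equation~(\ref{eq:layer}) is the erasure polarization process. These works bound how much mass the losers keep. To our knowledge, the $g$-values of the losers and the output of layer inflation have not been determined before.

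\noindent{\bf Query-based attacks and tamper evidence.} Repeated queries also underlie watermark stealing \cite{steal} and smoothing attacks \cite{smooth}. The impossibility result of \cite{sand} uses a perturbation oracle, which a resampling attack lacks. Feng et al.\ \cite{feng} expose edits by assigning some tournament layers to a second, fragile signal. The two signals share the model's entropy, whereas our check uses layers that act after the entropy has been spent.

\noindent{\bf Power-law tails.} Blanchet et al.\ \cite{blanchet} use a growing vocabulary tail to study watermark localization. Theorem~\ref{thm:fixed} relies on Karlin's occupancy theorem \cite{karlin,ghp}. The way a power law tilts independent multipliers is familiar from competing particle systems \cite{ra}, and the counting in Theorem~\ref{thm:zipf} is in the spirit of the random energy model \cite{derrida}. The fractional-moment step in Theorem~\ref{thm:any} is Gallager's \cite{gallager}.

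\section{Conclusion}

The saturated layers of SynthID-Text leave almost no mark on the winner and a strong mark on the losers that can still be sampled. In a deep tournament, layer inflation therefore either changes nothing or makes the text easier to detect. The same layers protect against all resampling attacks, up to a query exponent equal to the entropy of the $g$-values.

\appendix

\section{Working Hypothesis}\label{app:hyp}

As in \cite{odw}, we idealize the hash function. The $g$-values are i.i.d.\ over prefixes, layers and tokens, and ``the key'' means this whole array. Unwatermarked text is independent of the key. Repeated queries at one prefix share its $g$-values and are otherwise independent.

\section{Prerequisites}

\begin{theorem}[Harris's inequality \cite{harris}]
Under a product measure on $\mathbb R^r$, if $f$ is bounded and coordinatewise non-decreasing and $f'$ is bounded and coordinatewise non-increasing, then $\E[ff']\le\E f\,\E f'$.
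\end{theorem}

\begin{theorem}[Karlin \cite{karlin}; see also \cite{ghp}]\label{thm:karlin}
Let $q$ be a probability distribution with $\#\{j:q(j)\ge x\}\sim\kappa x^{-\alpha}$ as $x\downarrow0$, where $\kappa>0$ and $0<\alpha<1$. Almost surely, among the first $k$ of a sequence of independent samples, the number of distinct values is asymptotic to $\kappa\Gamma(1-\alpha)k^\alpha$. For each fixed $c\ge1$, the number of values seen exactly $c$ times is almost surely asymptotic to $\kappa\alpha\Gamma(c-\alpha)k^\alpha/c!$.
\end{theorem}

\noindent{\bf Regularity of $\psi$.} The variable $Z_0(B)=\Prob(G\ge B\mid B)$ satisfies $\Prob(Z_0(B)\le x)\le x$, so $-\log e\le\psi(0)\le0$. The inner expectation in $\psi(\beta,\lambda)$ is $Z_0(B)$ times the mean of $2^{\beta\one\{G>B\}+\lambda G}$ given $B$ and $G\ge B$. Hence $\psi$ is finite and continuously differentiable, with
\begin{equation}\label{eq:deriv}
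\partial_\lambda\psi(\beta,0)=\mu(\beta),\qquad \psi'(\beta)=\E\big[2^\beta\,\Prob(G>B\mid B)/Z_\beta(B)\big]>0 .
\end{equation}

\noindent{\bf Late layers.} For $\ell>M$ put $B_\ell=g_\ell(X)$. Let $\cG$ be generated by the first $M$ layers and all the $B_\ell$. Since $X$ depends only on the first $M$ layers, the $B_\ell$ are i.i.d.\ with law $f_g$. Given $\cG$, the vectors $g(x)=(g_\ell(x))_{\ell>M}$ for $x\ne X$ are i.i.d.\ with law $f_g^{\otimes r}$. For such a vector $z$, define
\[
W(z)=\prod_{\ell>M}w(z_\ell,B_\ell),\qquad W_\eta(z)=\prod_{\ell>M}\big(w(z_\ell,B_\ell)+2\eta\big).
\]
Separating the term $y=X$ in Equation~(\ref{eq:layer}) shows that, on $\cE_\eta$,
\begin{equation}\label{eq:sandwich}
(1-\eta)^r\,W(g(x))\,p_M(x)\le p_m(x)\le W_\eta(g(x))\,p_M(x).
\end{equation}
Throughout, $k=2^N$ and $\eta\le1/3$. A token is \emph{seen} if it is among the $k$ answers. Given the key, $x$ is seen with probability between $\frac12\min(1,kp_m(x))$ and $\min(1,kp_m(x))$.

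\section{Proofs for General Models}

\subsection{Proof of Proposition \ref{prop:sat}}

First, $\sigma^2>0$ because $\E[G\,\sgn(G-B)]=\frac12\E|G-B|>0$. Apply one layer to a distribution $q$ with most likely token $x^*$, and write the result as $q'(x)=q(x)(1+u_x)$. Then $|u_x|\le1$ and $\E u_x=0$. For $x\ne x^*$ we have $q(x)\le1/2$, so conditioning on the $g$-value of $x$ gives
\[
\E u_x^2\ge\sigma^2(1-q(x))^2\ge\sigma^2/4 .
\]
By Taylor's theorem, for $|u|\le1$,
\[
(1+u)\ln(1+u)\ge u+u^2/4,\qquad (1+u)^a\le1+au-a(1-a)u^2/8 .
\]

By the first inequality, the layer lowers the expected entropy by at least $\sigma^2(1-q(x^*))/16$ nats. Summing over layers gives $\sum_{\ell<M}\E[1-\max p_\ell]\le16H(p)/\sigma^2$. As $\max p_\ell$ is a submartingale, each term is at least $\gamma_M$. This proves the first bound.

Let $V(q)=\sum_xq(x)^a-1$. Then $(2^{1-a}-1)(1-q(x^*))\le V(q)\le\sum_{x\ne x^*}q(x)^a$. The second inequality gives $\E V(q')\le(1-a(1-a)\sigma^2/32)V(q)$, and iterating proves the second bound.

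Finally, $(1-p_\ell(X))_{\ell\ge M}$ is a nonnegative martingale with mean $\gamma_M$. Its mean at $\ell=m$ and Doob's maximal inequality give the remaining claims. \qed

\subsection{Proof of Proposition \ref{prop:spread}}

Permuting the pairs does not change any count. So after each layer the list is again in uniformly random order, given the multisets so far. These multisets form a Markov chain that is invariant under relabeling tokens. In particular:
\begin{equation}\label{eq:sym}
\text{tokens with the same current count are equally likely to be the output.}
\end{equation}
A token with count $1$ is a \emph{singleton}. We may assume that $A$ is nonempty, so $D\ge1/\delta'$ is as large as we wish.

\noindent{\bf Step 1: A long list loses few tokens.} Consider a list of length $L\ge16D$ with at most $D$ distinct tokens. We claim that one layer eliminates at most $514D^2/L$ tokens in expectation.

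A token with count $c\le L/(4D)$ is eliminated only if each of its copies is paired with another token of count at most $c$. There are at most $cD$ such entries. Expose the $c$ partners one at a time. At least $L/2$ entries are available each time, so the probability of elimination is at most
\[
(2cD/L)^c\le(2cD/L)\,2^{1-c}\le2D/L .
\]
These tokens contribute at most $2D^2/L$.

Order the remaining tokens by decreasing count, and let the $j$-th have count $c>L/(4D)\ge4$. At least $jc$ entries belong to tokens of count at least $c$. Expose the matches of $\lfloor c/4\rfloor\ge c/8$ of its copies one at a time, stopping if the token wins. Each time at least $jc/2$ of those entries are available as partners, so the token wins with conditional probability at least $jc/(4L)$. It is therefore eliminated with probability at most $e^{-jc^2/(32L)}\le e^{-jL/(512D^2)}$. The sum over $j\ge1$ is at most $512D^2/L$.

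\noindent{\bf Step 2: Many tokens reach the same small count.} Fix an integer $K\ge8$, and play layers as long as the length exceeds $2KD$. The lengths halve, so by Step 1 at most $514D/K$ tokens are eliminated in expectation. Except with probability $1028/K$, at least $D/2$ tokens remain, in a list of length $L\le2KD$. At most $D/4$ of them have count above $8K$. Hence some count $c\le8K$ is shared by a set $\mathcal C$ of at least $D/(32K)$ tokens.

\noindent{\bf Step 3: One more layer creates many singletons.} Expose the partners of a token in $\mathcal C$ one at a time. As long as the previous ones were other tokens of $\mathcal C$, so is the next with probability at least $(|\mathcal C|-2)/L\ge1/(128K^2)$, for large $D$. If all $c$ partners are of this kind, the token wins exactly one coin toss with probability at least $2^{-c}$. So the expected number of singletons after the layer is at least $2\kappa D$, where $\kappa>0$ depends only on $K$.

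Swapping two entries of the list, or changing one coin, changes at most two winners. It thus changes the number of singletons by at most $4$. The Doob martingale that exposes the entries and then the coins has at most $3L/2$ increments, each bounded by $4$, so the variance is at most $48KD$. By Chebyshev's inequality there are at least $\kappa D$ singletons, except with probability $48K/(\kappa^2D)$.

\noindent{\bf Step 4: Singletons take over.} Restart time at $0$ with this list, whose length is at most $KD$. At time $j$, let $L_j$ be the length, $S_j$ the number of singletons, and $u_j=1-S_j/L_j$. A match involving a singleton is won by a singleton. Hence $S_j\ge2^{-j}\kappa D$. Also, an entry at time $j$ is a singleton whenever its block of $2^j$ entries at time $0$ contains one, so $\E u_j\le(1-\kappa/K)^{2^j}$.

Let $j^*$ be the first time at which the eventual output is a singleton. Suppose that $b$ of the matches played on the list at time $j$ involve no singleton, so that $b\le u_jL_{j+1}$. At time $j+1$ there are $L_{j+1}-b$ old singletons and at most $b$ new ones. The new ones thus form a fraction at most $u_j$ of all singletons, and (\ref{eq:sym}) gives $\Prob(j^*=j+1)\le\E u_j$. For fixed $J$ and large $D$, (\ref{eq:sym}) also gives $\Prob(Y\in A,\ j^*\le J)\le2^J|A|/(\kappa D)$. Altogether,
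\[
\Prob(Y\in A)\le\frac{1028}{K}+\frac{48K\delta'}{\kappa^2}+\sum_{j\ge J}\Big(1-\frac\kappa K\Big)^{2^j}+\frac{2^J\delta'}{\kappa}.
\]
Choose $K$ large, then $J$ large, then $\delta'$ small. \qed

\subsection{Proof of Theorem \ref{thm:backfire}}

Choose $M=o(m)$ with $H(p)=o(M)$, and $\rho$ with $N\le\rho r$ for large $m$. By Proposition~\ref{prop:sat}, w.h.p.\ $Y^\circ=X$ and $\cE_\eta$ holds, for each fixed $\eta$. Also $|\MS-\LS|\le M/m$. Call a vector $z$ \emph{low} if its average $\bar z$ is at most $\mu(0)-\delta$. Let $A$ be the set of seen tokens $x\ne X$ with $g(x)$ low. As $\delta$ is arbitrary, it suffices to prove that $\Prob(Y\in A)\to0$.

Write $\E_z$ for expectation over $z\sim f_g^{\otimes r}$ with the $B_\ell$ fixed, and define $c>0$ by $2^{-4c}=e^{-\delta^2/8}$. Steps 1--3 show that, for a small enough fixed $\eta$, w.h.p.\ over the $B_\ell$,
\begin{equation}\label{eq:compare}
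\E_z\big[\min(1,vW_\eta)\,\one\{z\text{ low}\}\big]\le2^{-cr}\,\E_z\min\big(1,v(1-\eta)^rW\big)\qquad\text{for all }0\le v\le k .
\end{equation}

\noindent{\bf Step 1: Vectors with no defeat.} Let $\pi_\ell=Z_0(B_\ell)$ and $\pi=\prod_{\ell>M}\pi_\ell$. Let $Q$ be the law of $z$ conditioned on $z_\ell\ge B_\ell$ for all $\ell$, which is a product measure. Since $W\ge1$ on this event and $W=0$ off it,
\begin{equation}\label{eq:I}
I(v):=\E_z\min(1,vW)=\pi\,\E_Q\min(1,vW)\ge\pi v/k .
\end{equation}
By the law of large numbers, w.h.p.\ $\pi\ge4^{-r}$ and $\E_Q\bar z\ge\mu(0)-\delta/4$. Hoeffding's inequality then gives $Q(\bar z\le\mu(0)-\delta/2)\le2^{-4cr}$. As $W$ is non-decreasing, Harris's inequality yields
\begin{equation}\label{eq:harris}
\pi\,\E_Q\big[\min(1,vW)\,\one\{\bar z\le\mu(0)-\delta/2\}\big]\le2^{-4cr}I(v).
\end{equation}

\noindent{\bf Step 2: Vectors with few defeats.} By dominated convergence, there is $\theta\in(0,1)$ with $\E\log(1+\theta/Z_0(B))<c/2$. Choose $0<\xi\le\delta/2$ with $\theta^{-\xi}\le2^{c/2}$. Let $S(z)=\{\ell:z_\ell<B_\ell\}$.

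Fix a set $S$ with $|S|\le\xi r$. The event $S(z)=S$ has probability at most $\pi\prod_{\ell\in S}\pi_\ell^{-1}$. Given this event, redraw the coordinates in $S$ from their marginals under $Q$. The resulting vector $z'$ has law $Q$, and
\[
W_\eta(z)\le W_\eta(z')\le(1+2\eta)^rW(z'),\qquad \bar z'\le\bar z+\delta/2 .
\]
By (\ref{eq:harris}), this event contributes at most $(1+2\eta)^r2^{-4cr}I(v)\prod_{\ell\in S}\pi_\ell^{-1}$ to the left side of (\ref{eq:compare}). By the law of large numbers, w.h.p.
\[
\sum_{|S|\le\xi r}\ \prod_{\ell\in S}\pi_\ell^{-1}\le\theta^{-\xi r}\prod_{\ell>M}(1+\theta/\pi_\ell)\le2^{cr}.
\]
So these vectors contribute at most $(1+2\eta)^r2^{-3cr}I(v)$ in total.

\noindent{\bf Step 3: Vectors with many defeats.} If $|S(z)|>\xi r$, then $W_\eta(z)\le3^r(2\eta)^{\xi r}$. By (\ref{eq:I}), $v\le(4\cdot2^\rho)^rI(v)$. These vectors therefore contribute at most $\big(12\cdot2^\rho(2\eta)^\xi\big)^rI(v)$. Choose $\eta$ so small that
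\[
12\cdot2^\rho(2\eta)^\xi\le2^{-3c}\qquad\text{and}\qquad\frac{1+2\eta}{1-\eta}\le2^c .
\]
The left side of (\ref{eq:compare}) is then at most $2\cdot2^{-2cr}(1-\eta)^rI(v)$. The expectation on the right side is at least $(1-\eta)^rI(v)$. This proves (\ref{eq:compare}) for large $r$.

\noindent{\bf Step 4: Counting distinct answers.} Let
\[
U=\sum_{x\ne X}\min\big(1,kp_M(x)(1-\eta)^rW(g(x))\big),\qquad \bar U=\E[U\mid\cG].
\]
Summing (\ref{eq:compare}) over $v=kp_M(x)$ and using (\ref{eq:sandwich}), w.h.p.\ $\E[|A|\one_{\cE_\eta}\mid\cG]\le2^{-cr}\bar U$. By Markov's inequality, w.h.p.\ $|A|\le2^{-cr/2}\bar U$. If $\bar U<2^{cr/2}$, this forces $A=\emptyset$.

Suppose instead that $\bar U\ge2^{cr/2}$. Given $\cG$, the terms of $U$ are independent and lie in $[0,1]$, so $U\ge\bar U/2$ except with probability $4/\bar U$. On this event and $\cE_\eta$, (\ref{eq:sandwich}) shows that the number $D$ of distinct answers has mean at least $\bar U/4$ given the key. The events that different tokens are seen are negatively correlated, so the variance of $D$ given the key is at most its mean. Hence $D\ge\bar U/8$ except with probability $16/\bar U$.

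In both cases, w.h.p.\ $|A|\le8\cdot2^{-cr/2}D$. Proposition~\ref{prop:spread}, applied given the key and the multiset of answers, gives $\Prob(Y\in A)\to0$. \qed

\subsection{Proof of Corollary \ref{cor:tpr}}

Choose $M$ as in the previous proof. Let the \emph{leader text} be obtained by appending the leader at each position. W.h.p.\ the honest text equals it. By the previous proof and a union bound, w.h.p.\ each attacked token either is the leader at its prefix, in which case $\MS\ge\bar\mu-\delta$ by the law of large numbers, or has $\MS\ge\mu(0)-\delta$. If all are leaders, the attacked text is the leader text. Otherwise its average score is at least $\bar\mu+(\mu(0)-\bar\mu)/T-\delta$. For small $\delta$ and large $m$ this exceeds the threshold, which is $\bar\mu+O(m^{-1/2})$. \qed

\section{Proofs for Zipf Models}

\subsection{Proof of Theorem \ref{thm:zipf}}

Take $M=\lceil m^{1/3}\rceil$. The entropy of $p$ is bounded, so $\cE_\eta$ holds w.h.p.\ for each fixed $\eta$. Note that $j^{-s}/\zeta(s)\le p(j)\le j^{-s}$.

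\noindent{\bf Step 1: Upper bound.} We claim that for fixed $\beta\in[0,1/s]$, $\lambda\in\mathbb R$ and $\delta>0$, w.h.p.
\begin{equation}\label{eq:upper}
\sum_{y\ne X\text{ seen}}2^{\lambda r\LS(y)}\le2^{m\left(\beta\rho+\nu(1-s\beta)+\psi(\beta,\lambda)+\delta\right)}.
\end{equation}
The left side does not involve $\beta$, so by continuity we may assume $\beta>0$. Use $\min(1,x)\le x^\beta$, the bound $p_M\le2^Mp$, and (\ref{eq:sandwich}). Given $\cG$, the left side times $\one_{\cE_\eta}$ has mean at most
\[
(2^Mk)^\beta\sum_{j\le n}j^{-s\beta}\ \prod_{\ell>M}\E_G\big[(w(G,B_\ell)+2\eta)^\beta\,2^{\lambda G}\big].
\]
The sum is at most $n^{1-s\beta}(1+\ln n)$. By the law of large numbers, $\frac1m\log$ of the product converges in probability to a constant. By monotone convergence, this constant tends to $\psi(\beta,\lambda)$ as $\eta\downarrow0$. Markov's inequality now gives (\ref{eq:upper}).

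With $\beta=\beta^*$ and $\lambda=0$, we get $D\le1+2^{m(\Sigma+\delta)}$ w.h.p. This proves (i). From now on assume $\Sigma>0$.

\noindent{\bf Step 2: Many tokens are never defeated.} Put $\beta=\beta^*$, $d=\psi'(\beta)$ and $a=\min(\nu,(\rho+d)/s)$. The function minimized in the theorem has derivative $\rho+d-s\nu$ at $\beta$. If this is positive then $\beta=0$, and if it is negative then $\beta=1/s$. In all three cases,
\[
\Sigma=a+\psi(\beta)-\beta d .
\]
Fix a token $x_0$ and $0<\delta<\min(\Sigma,a,d)/6$. Call $j\ne x_0$ \emph{good for $x_0$} if $j\le2^{(a-3\delta)m}$, $g_\ell(j)\ge g_\ell(x_0)$ for all $\ell\le m$, and the number $J$ of strict inequalities satisfies $|J-dm|\le\delta m$.

Condition on $b_\ell=g_\ell(x_0)$ for all $\ell$. Let $Q_\beta$ be the product measure with density $\prod_{\ell\le m}w(z_\ell,b_\ell)^\beta/Z_\beta(b_\ell)$ with respect to $f_g^{\otimes m}$. On its support the numerator equals $2^{\beta J}$. By (\ref{eq:deriv}) and the law of large numbers, w.h.p.\ over the $b_\ell$,
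\[
Q_\beta\big(|J-dm|\le\delta m\big)\ge\tfrac12,\qquad\prod_{\ell\le m}Z_\beta(b_\ell)\ge2^{m(\psi(\beta)-\delta)}.
\]
Each $j$ in the allowed range is then good, independently, with probability at least $\frac122^{m(\psi(\beta)-\beta d-2\delta)}$. So w.h.p.\ at least $2^{m(\Sigma-6\delta)}$ tokens are good for $x_0$.

On $\cE_\eta$ we have $p_M(X)\ge1/2$. Since $\E p_M=p$, Markov's inequality gives $\Prob(X>j_0,\ \cE_\eta)\le2\sum_{j>j_0}j^{-s}$. Take a union bound over $x_0\le j_0$, and then let $j_0\to\infty$. This shows that w.h.p.\ at least $2^{m(\Sigma-6\delta)}$ tokens are good for $X$.

\noindent{\bf Step 3: All good tokens are seen.} The multiplier of a token is non-decreasing in its $g$-value. So a token $j$ that is good for $X$ has, in every layer, a multiplier at least that of $X$. On $\cE_\eta$, in a late layer with strict inequality, the ratio of the two multipliers is at least $(2-2\eta)/(1+\eta)\ge1$. For small $\eta$ and large $m$ this gives
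\[
\frac{p_m(j)}{p(j)}\ge\frac{p_m(X)}{p(X)}\Big(\frac{2-2\eta}{1+\eta}\Big)^{(d-\delta)m-M}\ge2^{(d-2\delta)m}.
\]
As $sa\le\rho+d$ and $s>1$, we obtain $kp_m(j)\ge2^{\delta m}/(2\zeta(s))$. The token is missed with probability at most $e^{-kp_m(j)}$. By a union bound over at most $n$ tokens, w.h.p.\ all good tokens are seen. Together with Step 1, this gives $\frac1m\log D\to\Sigma$ in probability.

\noindent{\bf Step 4: The score.} Fix $\delta_1>0$. By (\ref{eq:deriv}), for small $\lambda>0$,
\[
\psi(\beta,\lambda)-\lambda(\mu(\beta)+\delta_1)<\psi(\beta).
\]
So (\ref{eq:upper}) shows that w.h.p.\ at most $2^{m\Sigma'}$ seen tokens $y\ne X$ have $\LS(y)\ge\mu(\beta)+\delta_1$, for some $\Sigma'<\Sigma$. A small negative $\lambda$ does the same for $\LS(y)\le\mu(\beta)-\delta_1$. These tokens and $X$ form a vanishing fraction of the distinct answers. By Proposition~\ref{prop:spread}, w.h.p.\ $Y$ is none of them. Since $|\MS-\LS|\le M/m$, this proves (ii). \qed

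\subsection{Proof of Corollary \ref{cor:zipf}}

W.h.p.\ the honest text is the leader text, whose $rT$ late $g$-values are i.i.d.\ with law $f_g$. The other $MT=o(\sqrt m)$ values are negligible on the scale of the central limit theorem, so the TPR tends to $\epsilon$. If $\Sigma<0$, the attacked text is w.h.p.\ the same text. If $\Sigma>0$, its average score tends to $\mu(\beta^*)>\bar\mu$, while the threshold tends to $\bar\mu$. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}

For binary $g$-values, the multiplier of $x$ is $1+g_\ell(x)-\bar g_\ell$. Almost surely $0<\bar g_\ell<1$ for all $\ell$, and each pattern $b\in\{0,1\}^m$ is the $g$-value vector of a set of integers with natural density $2^{-m}$. Fix such a key. A token with pattern $b$ has $p_m(j)=\omega_b\,p(j)$, where $\omega_b=\prod_\ell(1+b_\ell-\bar g_\ell)>0$. Hence
\[
\#\{j\text{ with pattern }b:\ p_m(j)\ge x\}\sim\kappa_bx^{-\alpha},\qquad\kappa_b=2^{-m}\big(\omega_b/\zeta(s)\big)^\alpha .
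\]
Let $P_b$ be the mass of pattern $b$ under $p_m$. The answers with this pattern are $(1+o(1))P_bk$ independent samples from a law that satisfies Theorem~\ref{thm:karlin} with constant $\kappa_bP_b^{-\alpha}$. So asymptotically they contain $\kappa_b\Gamma(1-\alpha)k^\alpha$ distinct tokens, of which $\kappa_b\alpha\Gamma(c-\alpha)k^\alpha/c!$ have count $c$.

Since $\sum_{c\ge1}\alpha\Gamma(c-\alpha)/c!=\Gamma(1-\alpha)$, the limiting fraction of distinct answers with count above $J$ tends to $0$ as $J\to\infty$. By Proposition~\ref{prop:spread}, the initial count of $Y$ is therefore tight. Given that this count is $c$, (\ref{eq:sym}) makes $Y$ uniform among the tokens with count $c$. For every fixed $c$, the share of pattern $b$ among them tends to $\omega_b^\alpha/\sum_{b'}\omega_{b'}^\alpha$. This is the stated product law.

The function $((1-u)/(2-u))^\alpha$ is concave on $[0,1]$, and $x\mapsto1/(1+x)$ is convex and decreasing. Hence $\phi$ is convex. As $\E\bar g_\ell=1/2$, bounded convergence and Jensen's inequality give $\lim_N\E g_\ell(Y)\ge\phi(1/2)=3^\alpha/(1+3^\alpha)$.

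For an honest token, the martingale property and Jensen's inequality give
\[
\E g_\ell(Y^\circ)=\E\big[2\bar g_\ell-\bar g_\ell^2\big]=\frac{3-\E\sum_xp_{\ell-1}(x)^2}4\le\frac{3-\sum_xp(x)^2}4 ,
\]
and $\sum_xp(x)^2=\zeta(2s)/\zeta(s)^2$. \qed

\section{Proofs for Arbitrary Resampling Attacks}

\subsection{Proof of Theorem \ref{thm:any}}

{\bf Step 1: The probability bound.} Choose $\lambda\ge0$ with $\lambda t+\psi(1,-\lambda)<-\rho$, and let
\[
Z(b)=\E\big[(w(G,b)+2\eta)\,2^{\lambda(t-G)}\big].
\]
By monotone convergence, $\E\log Z(B)<-\rho$ for some $\eta>0$. Since $\log Z$ is bounded, the function $\theta\mapsto\E(2^\rho Z(B))^\theta$ has a negative derivative at $0$. So it is at most $2^{-c}$ for some $\theta\in(0,1)$ and $0<c\le\eta$.

Let $\mathcal B$ be the event in the theorem. We have $\one\{\LS(x)\le t\}\le\prod_{\ell>M}2^{\lambda(t-g_\ell(x))}$. A union bound over the answers and (\ref{eq:sandwich}) therefore give
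\[
\Prob(\mathcal B\cap\cE_\eta\mid\cG)\le\min\Big(1,\ k\prod_{\ell>M}Z(B_\ell)\Big)\le\prod_{\ell>M}\big(2^\rho Z(B_\ell)\big)^\theta .
\]
Take expectations and add $\Prob(\cE_\eta^c)\le\gamma_M/c$.

\noindent{\bf Step 2: The range of $\rho$.} As $\lambda\to\infty$, monotone convergence gives
\[
-\lambda\bar\mu-\psi(1,-\lambda)=-\E\log\E\big[w(G,B)\,2^{-\lambda(G-B)}\mid B\big]\ \uparrow\ H_g .
\]
If $\rho<H_g$, the left side exceeds $\rho$ for some $\lambda$. It still does when $\bar\mu$ is replaced by a slightly larger $t$.

\noindent{\bf Step 3: Bernoulli(0.5).} Put $v=2^{1-\lambda}\in(0,2]$ and $t=(1+y)/2$. Then $\psi(1,-\lambda)=\frac12\log\frac v4+\frac12\log\frac{1+v}2$, so
\[
-\lambda t-\psi(1,-\lambda)=1-\frac y2+\frac12\big(y\log v-\log(1+v)\big).
\]
For $0\le y\le2/3$, the last bracket has supremum $-h(y)$, approached as $v\to y/(1-y)$. \qed

\subsection{Proof of Corollary \ref{cor:robust}}

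The FPR bound follows from Hoeffding's inequality and a union bound over the tokens.

For the TPR, draw in advance the $2^N$ answers available at each prefix. Each prefix of the leader text is determined by the $g$-values at shorter prefixes, so Theorem~\ref{thm:any} applies to it. Outside an event of probability $T(\gamma+\gamma/c+2^{-cr})$, the honest text is the leader text, and at each of its prefixes every answer other than the leader has $\LS>t$. In that case the attacked text either equals the honest text, or its first deviation is a token with $\LS>t$. So the guarded detector flags it whenever the original detector flags the honest text. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Here $H_g$ is finite, so $f_g$ is discrete. Choose $s>1$ and $0<\delta<1/2$ with $s(H_g+2\delta)+\delta<\rho$. Let $p(j)=j^{-s}/\zeta(s)$ for $j\ge1$, and let $1-\eta=2^{-\delta}$. Keep $M$ fixed for now.

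The attacker draws fresh $G_1,\dots,G_M$ from $f_g$ and forms the target
\[
z=(G_1,\dots,G_M,B_{M+1},\dots,B_m),
\]
whose law is exactly $f_g^{\otimes m}$. It outputs a seen token with $g$-value vector $z$ if there is one, and any answer otherwise. It suffices to show that the second case is unlikely.

Fix a token $x_0$. By the law of large numbers, w.h.p.\ the vector $(G_1,\dots,G_M,g_{M+1}(x_0),\dots,g_m(x_0))$ has mass at least $2^{-(H_g+\delta)m}$ under $f_g^{\otimes m}$. So w.h.p.\ it is the vector of some token $j\ne x_0$ with $j\le2^{(H_g+2\delta)m}$. The law of $X$ does not depend on $m$, so the same holds with $x_0=X$. Let $j$ be the smallest such token. Then
\[
\frac{p_M(j)}{p(j)}=\omega:=\prod_{\ell\le M}\sum_yp_{\ell-1}(y)\,w(G_\ell,g_\ell(y)).
\]
The variable $\omega$ does not depend on $m$. It is almost surely positive, because in each layer every atom of $f_g$ is taken by some token, and all tokens have positive mass. Moreover $W(g(j))=1$, so on $\cE_\eta$ the bound (\ref{eq:sandwich}) gives
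\[
kp_m(j)\ge\frac{\omega}{2\zeta(s)}\,2^{m\left(\rho-s(H_g+2\delta)-\delta\right)}\longrightarrow\infty .
\]
Hence the probability that the attacker finds no token with vector $z$ is at most $\gamma_M/\eta+o(1)$. Since $\gamma_M\to0$, letting $M$ grow slowly enough with $m$ completes the proof. \qed

\end{document}
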